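\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Gaussian Input Perturbation Is Universally Near-Optimal for Filtering and Cloud-Based LQ Control under Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

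\begin{abstract}
Agents that report to an untrusted cloud often protect their trajectories by adding white Gaussian noise. This mechanism ignores the signal model, and we study how much is lost as a result. We use concentrated differential privacy with $\ell_2$ adjacency and compare against all causal protocols, including nonlinear and interactive ones designed for the model. For every $\tau>4$ and every signal with finite second moments, Gaussian noise with $\tau$ times the privacy budget has long-run mean-square filtering error at most $\tau/(\tau-4)$ times that of any such protocol, where each agent's error is scaled by its noise level. The threshold $4$ is sharp: for $\tau<4$, no protocol fixed before the model is chosen has a ratio bounded independently of the dimension. For linear plants whose inputs are all chosen by the cloud, Gaussian noise at the same budget attains the quadratic cost of any private architecture, up to a factor and an additive term that depend on neither the disturbance nor the horizon. The filtering guarantee has no analogue when privacy is specified by a single pair $(\epsilon,\delta)$ with $\delta>0$.
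\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworked} control systems run on measurements that their users may wish to hide, such as household power consumption or the position of a vehicle. Differential privacy for trajectories~\cite{LeNy} gives a formal way to share such measurements. Its simplest implementation is input perturbation, in which each agent adds white Gaussian noise to its own signal. Yazdani, Jones, Leahy, and Hale~\cite{YJLH} built a cloud-based linear-quadratic (LQ) controller on this mechanism. For linear Gaussian agents, they bounded its filtering error, computed its cost, and derived rules for choosing the privacy level. Additive noise has also been studied with signal aggregation~\cite{Degue}, controller design~\cite{Kawano,Jang}, and dynamic games~\cite{Chiu}.

These analyses give the cost of particular mechanisms, which may be far above the cost of privacy itself. The signals that motivate privacy are rarely Gaussian: loads switch, events are sparse, and routines repeat. A mechanism designed for such a signal could quantize it, extract features, or remember its past. Input perturbation does none of this. It is therefore natural to ask how much a designer can gain by tailoring the mechanism to the model.

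For a single counting query nothing can be gained, since one mechanism is optimal for all priors~\cite{GRS}. This exact universality already fails for sums and histograms~\cite{BN}. In high dimension, Gaussian noise has been shown to be optimal or nearly optimal, under various conditions, among additive mechanisms~\cite{DSZ,Wei} and among unbiased ones~\cite{NT}. Combined with projections, it has optimal worst-case sample complexity for each query workload at constant error, up to constants, under concentrated privacy~\cite{BBNS}. Bayesian denoising of its output appears in~\cite{BW}, and prior-dependent limits on reconstruction appear in~\cite{BCH}. We know of no dimension-free comparison of Gaussian noise with all mechanisms under all priors, even for static data.

This paper gives such a comparison for causal filtering and for LQ control. We measure privacy with concentrated differential privacy~\cite{BS}, which describes the Gaussian mechanism by a single budget $\rho$. We find that ignoring the model costs a factor of four in $\rho$, or a factor of two in the standard deviation of the noise. No other model-independent mechanism has a lower threshold.

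\textit{Contributions:} Under concentrated privacy with $\ell_2$ adjacency, we obtain the following.
\begin{enumerate}
\item For $\tau>4$, input perturbation with budget $\tau\rho$ has long-run filtering error within a factor $\tau/(\tau-4)$ of every causal protocol with budget $\rho$, for every signal with finite second moments. A version holds for each individual trajectory. (\textit{Sec.~\ref{sec:filter}})
\item For $\tau<4$, no protocol fixed in advance of the model has a dimension-free guarantee of this kind. (\textit{Sec.~\ref{sec:sharp}})
\item Privacy can be calibrated for all protocols at once by analyzing only Gaussian noise. (\textit{Sec.~\ref{sec:guide}})
\item For linear plants with cloud-chosen inputs and arbitrary disturbances, input perturbation at the \emph{same} budget attains the optimal LQ cost up to an explicit factor and a horizon-independent term. (\textit{Sec.~\ref{sec:cost}})
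\end{enumerate}

Bun and Steinke~\cite[Sec.~1.4]{BS} asked whether concentrated privacy has a ``complete'' mechanism. The first contribution supplies one, up to constants, for the task of estimating a trajectory in squared error.

Our proofs borrow several ideas. The upper bounds use correlation arguments of the kind found in fingerprinting~\cite{BUV} and adaptive data analysis~\cite{RZ}, the exchangeability of a signal with a posterior sample (the Nishimori identity; see, e.g.,~\cite{LZ}), and the relation between information and estimation error~\cite{Duncan,GSV}. The constructions adapt the exponential mechanism~\cite{MT} and stability-based release~\cite{DL}. A related factor of two separates smoothing from decoding for lattices~\cite{CDLP}.

\textit{Organization:} Sections~\ref{sec:review} and~\ref{sec:problem} give background and state the problem. Sections~\ref{sec:filter}--\ref{sec:cost} present the results in the order above. Section~\ref{sec:case} works out an example, Section~\ref{sec:concl} concludes, and the appendix contains the proofs.

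\section{Background on Concentrated Privacy}\label{sec:review}

Fix a horizon $T$ and write $[\ell]=\{1,\dots,\ell\}$. For a trajectory $z=(z(1),\dots,z(T))$, let $z^k=(z(1),\dots,z(k))$ and $\|z\|^2=\sum_k|z(k)|^2$, where $|\cdot|$ is the Euclidean norm. There are $N$ agents. Agent $i$ has a trajectory $x_i$ with values in $\R^{n_i}$, and $x(k)\in\R^n$ stacks all states. We write $D_\alpha$ for the R\'enyi divergence and $D$ for the Kullback--Leibler divergence, both in nats.

\begin{dfn}[\emph{Adjacency}]
Fix $b_1,\dots,b_N>0$. Trajectories $x,x'\in\R^{nT}$ are $i$-adjacent if they differ only in agent $i$ and $\|x_i-x_i'\|\le b_i$.
\end{dfn}

\begin{dfn}[\emph{Concentrated privacy}~\cite{BS}]
Let $\rho=(\rho_1,\dots,\rho_N)$ have positive entries. A mechanism with output laws $P_x$ is \emph{$\rho$-private} if $D_\alpha(P_x\|P_{x'})\le\alpha\rho_i$ for all $i$, all $i$-adjacent $x,x'$, and all $\alpha>1$.
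\end{dfn}

Recall that $(\epsilon,\delta)$-differential privacy instead requires $P_x(\mathcal S)\le e^\epsilon P_{x'}(\mathcal S)+\delta$ for all adjacent inputs and all events $\mathcal S$. Define
\[
\sigma_i=\frac{b_i}{\sqrt{2\rho_i}},\quad V=\bigoplus_{i=1}^N\sigma_i^2I_{n_i},\quad \brho=\sum_{i=1}^N\rho_i .
\]
For $\tau>0$, \emph{Gaussian input perturbation} $\G_\tau$ releases
\[
\tilde y(k)=x(k)+v(k),\qquad v(k)\sim\cN(0,V/\tau)\ \text{i.i.d.}
\]
This is the trajectory mechanism of~\cite{YJLH} with full-state outputs.

\begin{lemma}[{\cite[Props.~1.3 and 1.9, Lemma~2.5]{BS}}]\label{lem:BS}
(a) The mechanism $\G_\tau$ is $\tau\rho$-private.
(b) A $\rho$-private mechanism gives agent $i$ $(\rho_i+2\sqrt{\rho_i\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.
(c) For a $\rho$-private mechanism, if $x$ and $x'$ are joined by a chain of $j$ $i$-adjacent steps, then $D_\alpha(P_x\|P_{x'})\le\alpha j^2\rho_i$ for all $\alpha>1$.
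\end{lemma}

By (b), when $\tau\rho_i\ll\ln(1/\delta)$, multiplying the budget by $\tau$ multiplies $\epsilon$ by about $\sqrt\tau$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Protocols and Filters}

\begin{dfn}[\emph{Protocol}]
At each time $k$, the agents and the cloud send finitely many messages in a fixed order, with values in standard Borel spaces. A message of agent $i$ is drawn from a probability kernel that depends on $x_i^k$ and all earlier messages. A message of the cloud is drawn from a kernel that depends on the earlier messages only. We write $y(k)$ for the messages at time $k$ and $P_x$ for the law of the transcript $y^T$.
\end{dfn}

The kernels may be nonlinear, time-varying, and designed for a given model. Agents with internal memory and independent private randomness are covered by conditioning on the earlier messages. Every protocol is causal: the law $P_x^k$ of $y^k$ depends only on $x^k$.

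A \emph{filter} $F$ produces an estimate $F(k)\in\R^n$ from $y^k$. A \emph{predictor} is a filter for which $F(k)$ depends only on $y^{k-1}$. We measure each agent's error in units of $\sigma_i$, and define
\[
\|z\|_V^2=\sum_{k=1}^Tz(k)^\top V^{-1}z(k),\qquad \Risk_F(x)=\E_x\|x-F\|_V^2 .
\]
When the $\sigma_i$ are equal, this is a multiple of the ordinary mean-square error (MSE).

A \emph{model} is any law $\pi$ on $\R^{nT}$ with finite second moment. It need not be Gaussian, Markov, or stationary, and the agents may be dependent. Set $\Risk_F(\pi)=\int\Risk_F\,d\pi$. The least error attainable from $\G_\tau$ is
\[
m_\tau(\pi)=\E\|x-\hat x\|_V^2,\qquad \hat x(k)=\E[x(k)\mid\tilde y^k].
\]

\subsection{Private LQ Control}

For control, we let $x(1)=w(0)$ and
\[
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k\in[T],
\]
with the convention $w(T)=0$. The disturbance $w$ is exogenous and includes the initial state.

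\begin{assumption}\label{as:lq}
The matrices $Q$ and $R$ are positive definite, and $(A,B)$ is stabilizable.
\end{assumption}

Let $K$ be the stabilizing solution of the Riccati equation $K=Q+A^\top KA-L^\top\Gamma L$, where $\Gamma=R+B^\top KB$ and $L=-\Gamma^{-1}B^\top KA$. The cost is
\begin{multline*}
J=\E\Big[\sum_{k=1}^T\big(x(k)^\top Qx(k)+u(k)^\top Ru(k)\big)\\+x(T+1)^\top Kx(T+1)\Big].
\end{multline*}

As in~\cite{YJLH}, all inputs come from the cloud. An \emph{architecture} is a protocol whose last message at time $k$ is the cloud's input $u(k)$. Let $\xi$ be the free response, given by $\xi(1)=w(0)$ and $\xi(k+1)=A\xi(k)+w(k)$. Then
\begin{equation}\label{eq:free}
x(k)-\xi(k)=\sum_{j<k}A^{k-1-j}Bu(j)
\end{equation}
is a function of $y^{k-1}$. The closed loop is therefore a protocol with input $\xi$, and $\xi$ ranges over all of $\R^{nT}$ as $w$ varies.

\begin{dfn}[\emph{Private architecture}]
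An architecture is $\rho$-private if its closed loop is a $\rho$-private protocol with input $\xi$.
\end{dfn}

Thus the transcript must hide any change of disturbance that, with the inputs held fixed, moves only agent $i$'s trajectory and moves it by at most $b_i$. We impose privacy on the closed loop because guarantees for fixed input streams need not survive feedback~\cite{Denisov}. With any cloud law, the transcript of $\G_\tau$ is a post-processing of $\xi+v$, so that architecture is $\tau\rho$-private.

\begin{problem}\label{prob}
Determine for which $\tau$ the mechanism $\G_\tau$ performs within a bounded factor of every $\rho$-private protocol on every model. Determine also whether another model-independent protocol can do so with a smaller $\tau$.
\end{problem}

\section{Comparing Input Perturbation with All Protocols}\label{sec:filter}

Our main result is the following.

\begin{theorem}\label{thm:main}
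Let $\tau>4$. For every model $\pi$, every $\rho$-private protocol, and every filter $F$ for that protocol,
\[
\sqrt{m_\tau(\pi)}\le\sqrt{\frac{\tau}{\tau-4}\,\Risk_F(\pi)}+\frac{2\sqrt{\brho}}{\sqrt\tau-2}.
\]
\end{theorem}
\emph{Proof:} Given in the appendix. \done

Both errors are sums over all times and coordinates, whereas the last term depends on neither $T$ nor the state dimensions. It therefore disappears in long-run averages. For example, one third of the nominal noise ($\tau=9$) gives at most $1.8$ times the optimal long-run MSE.

To prove the theorem, we feed the competing protocol a surrogate trajectory whose $k$th value is sampled from the posterior of $x(k)$ given $\tilde y^k$. Privacy bounds the divergence between the true and surrogate transcripts by roughly $m_\tau$. Conversely, any advantage of $F$ over $\hat x$ at time $k$ forces a correlation between the transcript and an exactly Gaussian residual. Causality makes these correlations add up inside that one divergence.

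The same proof gives a comparison of statistical experiments. If $T=1$ and $D(P_x\|P_{x'})\le|x-x'|^2/2$ on a set of full $\pi$-measure, then the Bayes MSE of $\{P_x\}$ is at least $1-4/\tau$ times that of observing $x+\cN(0,I/\tau)$.

No extra budget is needed if the competitor must estimate each state one step earlier. This is the comparison that arises in control.

\begin{theorem}\label{thm:pred}
For every model $\pi$, every $\rho$-private protocol, and every predictor $F$ for that protocol,
\[
\sqrt{m_1(\pi)}\le2\sqrt{\Risk_F(\pi)}+5\sqrt{\brho}.
\]
\end{theorem}
\emph{Proof:} Given in the appendix. \done

Since these bounds hold for all models, they can be converted into bounds for individual trajectories.

\begin{theorem}\label{thm:point}
Let $F$ be a filter for a $\rho$-private protocol.

(a) For all $\tau>4$ and $\eta>0$, there is one filter $\tilde F$ for $\G_\tau$ such that, for every $x\in\R^{nT}$,
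\[
\Risk_{\tilde F}(x)\le\frac{(1+\eta)\tau}{\tau-4}\Risk_F(x)+\Big(1+\frac1\eta\Big)\frac{4\brho}{(\sqrt\tau-2)^2}.
\]

(b) If $F$ is a predictor, there is one filter $\tilde F$ for $\G_1$ such that $\Risk_{\tilde F}(x)\le5\Risk_F(x)+125\brho$ for every $x\in\R^{nT}$.
\end{theorem}
\emph{Proof:} Given in the appendix. \done

In all three theorems, the dependence on the model or on the competitor is confined to the cloud's filter. We make no claim that this filter can be computed efficiently.

\section{The Price of Ignoring the Model}\label{sec:sharp}

We next show that the threshold in Theorem~\ref{thm:main} cannot be lowered, even if Gaussian noise is replaced by another mechanism. Below, the protocol $\U$ is fixed first, the model is chosen second, and the filter may depend on both.

\begin{theorem}\label{thm:sharp}
Let $N=1$, fix $b,\rho>0$, and let $0<\tau<4$. There are $a\in(0,1/2]$ and $c_0>0$ such that the following holds for each $\eta>0$ and all sufficiently large $n$. For every $T$ and every $\tau\rho$-private protocol $\U$, there is a model $\pi$ of the form
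\begin{equation}\label{eq:ar}
x(k)=ax(k-1)+\omega(k),\qquad x(0)=0,
\end{equation}
with independent, bounded, zero-mean $\omega(k)$, for which
\begin{enumerate}
\item[(i)] every filter $F$ for $\U$ has $\Risk_F(\pi)\ge c_0nT$, and
\item[(ii)] some $\rho$-private protocol has a filter $F$ with $\Risk_F(\pi)\le\eta nT$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Given in the appendix. \done

For filtering, Theorems~\ref{thm:main} and~\ref{thm:sharp} solve Problem~\ref{prob} for every $\tau\ne4$. The protocol in (ii) satisfies every $(\epsilon,\delta)$ guarantee that $\G_1$ satisfies. Hence the threshold is the same under the stronger notion of Gaussian differential privacy~\cite{DRS}.

The number four has a geometric origin. The $\omega(k)$ are drawn from high-rate codes in $\{-r,r\}^n$, which may change with $k$. A protocol that does not know the code must resolve individual signs, and each sign is at distance $r$ from an ambiguous midpoint. A protocol that knows the code can decline to answer away from the codewords. It then benefits from the full distance $2r$ between symbols, and budgets scale with squared distance.

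The same codes explain why we compare protocols through concentrated privacy. If only one pair $(\epsilon,\delta)$ is prescribed, no increase in budget suffices.

\begin{theorem}\label{thm:approx}
Let $N=1$ and $V=I$, and fix $b,\delta>0$, $\epsilon'\ge0$, and $\delta'\in[0,1)$. There is $c_0>0$ such that the following holds for all sufficiently large $n$. For every $T$ and every $(\epsilon',\delta')$-differentially private protocol $\U$, there is a model on which every filter for $\U$ has error at least $c_0nT$, while some $(0,\delta)$-differentially private protocol has a filter with zero error.
\end{theorem}
\emph{Proof:} Given in the appendix. \done

\section{Guidelines for Calibrating Arbitrary Protocols}\label{sec:guide}

The calibration rules of~\cite{YJLH} place the cloud's MSE between prescribed levels $B_l$ and $B_u$, for Gaussian signals and Gaussian privacy noise. We can now drop both restrictions. Consider an infinite trajectory with $\E|x(k)|^2<\infty$ for each $k$, and let $\bar m_\tau=\limsup_Tm_\tau/T$. Let $\bar\Risk^*$ be the infimum of $\limsup_T\Risk_F/T$ over all filters and all protocols whose finite truncations are $\rho$-private.

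\begin{corollary}\label{cor:cal}
For every such trajectory,
\[
\sup_{\tau>4}\Big(1-\frac4\tau\Big)\bar m_\tau\le\bar\Risk^*\le\bar m_1 .
\]
\end{corollary}
\emph{Proof:} Divide the bound of Theorem~\ref{thm:main} by $\sqrt T$ and let $T\to\infty$. The upper bound is attained by $\G_1$. \done

If $(1-4/\tau)\bar m_\tau\ge B_l$ for some $\tau>4$, then the budget $\rho$ guarantees long-run filtering error at least $B_l$, whichever protocol is deployed. If $(1-4/\tau)\bar m_\tau>B_u$, then no redesign of the protocol reaches error $B_u$ at that budget. Both tests involve only filtering in additive Gaussian noise.

\section{The Control Cost of Input Perturbation}\label{sec:cost}

Let Assumption~\ref{as:lq} hold throughout this section, and define
\begin{gather*}
H=V^{1/2}L^\top\Gamma LV^{1/2},\qquad h=\lambda_{\max}(H),\\
q=\lambda_{\min}(V^{1/2}QV^{1/2}),\qquad\chi=h/q,\\
\nu=\lambda_{\max}\big(\Gamma^{1/2}(R^{-1}+LQ^{-1}L^\top)\Gamma^{1/2}\big).
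\end{gather*}
The constants $\chi$ and $\nu$ depend only on $A,B,Q,R$ and the ratios $\sigma_i/\sigma_j$. In particular, they are unchanged when all budgets are scaled together.

\begin{theorem}[\emph{Equal privacy}]\label{thm:ctrl}
Let $J$ be the cost of any $\rho$-private architecture.

(a) For every disturbance law with finite second moment, the cost $\tilde J$ of $\G_1$ with $u(k)=L\,\E[x(k)\mid\tilde y^k]$ satisfies
\begin{equation}\label{eq:ctrl}
\sqrt{\tilde J}\le\big(1+\sqrt\nu+\sqrt{5\chi}\big)\sqrt J+12\sqrt{h\brho}.
\end{equation}

(b) There is one cloud law for $\G_1$, depending on the competing architecture, for which \eqref{eq:ctrl} holds for every deterministic disturbance sequence.
\end{theorem}
\emph{Proof:} Given in the appendix. \done

More can be said when the disturbance is a square-integrable martingale difference sequence, that is,
\begin{equation}\label{eq:mds}
\E[w(k)\mid w(0),\dots,w(k-1)]=0\quad\text{for }k\ge1 .
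\end{equation}
The optimal cost without privacy is then $J_0=\E\sum_kw(k)^\top Kw(k)$. Following~\cite{YJLH}, we call $\Delta J=J-J_0$ the cost of privacy.

\begin{theorem}[\emph{Cost of privacy}]\label{thm:excess}
Assume \eqref{eq:mds} and let $\tau>4$. Let $\Delta\tilde J_\tau$ be the cost of privacy of $\G_\tau$ with $u(k)=L\,\E[x(k)\mid\tilde y^k]$. For every $\rho$-private architecture with finite cost $J$,
\[
\Delta\tilde J_\tau\le\Delta J+4h\Big(\sqrt{\frac{E_*}{\tau-4}}+\frac{\sqrt{\brho}}{\sqrt\tau-2}\Big)^2,
\]
where $E_*=\min\{J/q,\ \Delta J/\lambda_{\min}(H)\}$. The second entry is omitted if $H$ is singular.
\end{theorem}
\emph{Proof:} Given in the appendix. \done

In long-run averages, the total cost of $\G_\tau$ is thus within a factor $1+4\chi/(\tau-4)$ of the optimum at budget $\rho$. If $L$ has full column rank, the cost of privacy itself is within a factor $1+4\,\mathrm{cond}(H)/(\tau-4)$.

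The threshold is sharp for the cost of privacy as well. Take $A=aI$, $B=Q=R=I$, and $w(k-1)=\omega(k)$ as in Theorem~\ref{thm:sharp}. Then $H=hI$, with $h>0$ independent of $n$. By \eqref{eq:excess} in the appendix, the least $\Delta J$ obtainable from a given protocol on $\xi$ is $h$ times its least filtering error. So for $\tau<4$, any fixed $\tau\rho$-private protocol on $\xi$ has $\Delta J\ge hc_0nT$ under some disturbance law for which a $\rho$-private architecture has $\Delta J\le h\eta nT$.

\section{Case Study}\label{sec:case}

Consider one meter that records rare load spikes. The readings $x(k)$ are i.i.d., equal to $d$ with probability $p$ and to $0$ otherwise. We let $p\to0$ while holding fixed
\[
\theta=\frac{d^2}{2\sigma^2\ln(1/p)}=\frac{\rho d^2}{b^2\ln(1/p)} .
\]
Errors are reported as fractions of $e_0=pd^2/\sigma^2$, the error of always guessing zero. Since $e_0\to0$, the best affine filter for $\G_1$ has relative error tending to $1$. A calibration based on the Kalman filter would therefore regard the spikes as hidden for every $\theta$.

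Let $t$ be the posterior probability of a spike under $\G_\tau$. Then $\bar m_\tau/e_0=\E[1-t\mid x(k)=d]$. Given a spike,
\[
\ln\frac{t}{1-t}=(\tau\theta-1)\ln\frac1p+O_{\mathbb P}\Big(\sqrt{\ln\tfrac1p}\Big).
\]
Hence $\bar m_\tau/e_0$ tends to $0$ if $\tau\theta>1$ and to $1$ if $\tau\theta<1$.

For $\theta>1$, a nonlinear filter thus recovers almost all of the signal from $\G_1$. For $\theta<1/4$, Corollary~\ref{cor:cal} shows that every $\rho$-private protocol leaves relative error at least $1-4\theta-o(1)$. The budget at which nearly complete recovery becomes possible is therefore located within a factor of four, over all protocols.

\section{Conclusions}\label{sec:concl}

Under concentrated privacy with $\ell_2$ adjacency, white Gaussian noise with more than four times the budget competes in mean-square filtering error with every causal protocol on every model. No model-independent protocol has a lower dimension-free threshold. The comparison carries over to linear plants controlled by the cloud. We have not treated the endpoint $\tau=4$, the threshold in a fixed dimension, or feedback around nonlinear plants.

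\begin{thebibliography}{99}
\bibitem{LeNy} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{YJLH} K. Yazdani, A. Jones, K. Leahy, and M. Hale, ``Differentially private LQ control,'' arXiv:1807.05082.
\bibitem{Degue} K. H. Degue and J. Le Ny, ``Differentially private Kalman filtering with signal aggregation,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{Kawano} Y. Kawano and M. Cao, ``Design of privacy-preserving dynamic controllers,'' arXiv:1901.07384.
\bibitem{Jang} Y. Jang, K. Teranishi, and J. Kim, ``A distributionally robust optimal control approach for differentially private dynamical systems,'' arXiv:2603.18364.
\bibitem{Chiu} C.-Y. Chiu and M. Hale, ``The cost of differential privacy in linear-quadratic dynamic games,'' arXiv:2610.07238.
\bibitem{GRS} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' \emph{SIAM J. Comput.}, 2012.
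\bibitem{BN} H. Brenner and K. Nissim, ``Impossibility of differentially private universally optimal mechanisms,'' \emph{SIAM J. Comput.}, 2014.
\bibitem{DSZ} J. Dong, W. J. Su, and L. Zhang, ``A central limit theorem for differentially private query answering,'' arXiv:2103.08721.
\bibitem{Wei} Y. Wei, A. Bienstock, and A. Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' arXiv:2606.08681.
\bibitem{NT} A. Nikolov and H. Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850.
\bibitem{BBNS} J. B{\l}asiok, M. Bun, A. Nikolov, and T. Steinke, ``Towards instance-optimal private query release,'' arXiv:1811.03763.
\bibitem{BW} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' arXiv:1805.06530.
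\bibitem{BCH} B. Balle, G. Cherubin, and J. Hayes, ``Reconstructing training data with informed adversaries,'' in \emph{IEEE Symp. Security and Privacy}, 2022.
\bibitem{BS} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' arXiv:1605.02065.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. STOC}, 2014.
\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{LZ} J. Liu and I. Zadik, ``A Bayesian proof of the Bernoulli theorem,'' arXiv:2608.11031.
\bibitem{Duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, 1970.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
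\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.
\bibitem{DL} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \emph{Proc. STOC}, 2009.
\bibitem{CDLP} K.-M. Chung, D. Dadush, F.-H. Liu, and C. Peikert, ``On the lattice smoothing parameter problem,'' in \emph{Proc. CCC}, 2013.
\bibitem{Denisov} S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta, ``Improved differential privacy for SGD via optimal private linear operators on adaptive streams,'' arXiv:2202.08312.
\bibitem{DRS} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' arXiv:1905.02383.
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge Univ. Press, 2025.
\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, 1953.
\end{thebibliography}

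\section{Appendix}

Until the proof of Theorem~\ref{thm:ctrl}, we replace $x$ by $V^{-1/2}x$. Thus $V=I$ and, for concentrated privacy, $b_i=\sqrt{2\rho_i}$. We write $\Law(\cdot\mid\cdot)$ for conditional laws and begin with four lemmas.

\begin{lemma}[{\cite{PW,GSV}}]\label{lem:info}
(a) If $\cG\subset\cF$ are $\sigma$-algebras and $M$ is a $\cG$-measurable random law, then
\begin{multline*}
\E D\big(\Law(Y|\cF)\,\|\,M\big)\\=I(Y;\cF\mid\cG)+\E D\big(\Law(Y|\cG)\,\|\,M\big).
\end{multline*}
(b) If a law $M$ has mean $\mu$, then $D(M\|\cN(0,I))\ge|\mu|^2/2$.

\noindent(c) If $X$ is square-integrable and $Z=X+\cN(0,I/\tau)$ with independent noise, then $I(X;Z)\ge\frac\tau2\E|X-\E[X|Z]|^2$.
\end{lemma}

Part (c) holds because $I(X;Z)$ is half the integral over $[0,\tau]$ of the minimum MSE, which is nonincreasing.

\begin{lemma}\label{lem:KL}
Every $\rho$-private protocol satisfies
\[
D(P_x\|P_{x'})\le\tfrac12\big(\|x-x'\|+\sqrt{2\brho}\big)^2\quad\text{for all }x,x'.
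\]
\end{lemma}
\emph{Proof:} The chain rule writes $D(P_x\|P_{x'})$ as a sum, over messages, of divergences between kernels averaged under $P_x$. The cloud's terms vanish. Agent $i$'s terms sum to $D(P_x\|P_{x^{(i)}})$, where $x^{(i)}$ is $x$ with $x_i$ replaced by $x_i'$. Subdividing the segment from $x_i$ to $x_i'$ and applying Lemma~\ref{lem:BS}(c) with $\alpha\downarrow1$ bounds this by
\[
\rho_i\big\lceil\|x_i-x_i'\|/b_i\big\rceil^2\le\tfrac12\big(\|x_i-x_i'\|+\sqrt{2\rho_i}\big)^2 .
\]
Sum over $i$ and use the triangle inequality in $\R^N$. \done

\begin{lemma}\label{lem:quad}
If $z,E,\beta\ge0$, $\theta\in(0,1)$, and $z^2\le E+\theta(z+\beta)^2$, then $z\le\sqrt{E/(1-\theta)}+\beta/(\theta^{-1/2}-1)$.
\end{lemma}
\emph{Proof:} Solving the quadratic gives $(1-\theta)z\le\theta\beta+\sqrt{\theta\beta^2+(1-\theta)E}$. Now use subadditivity of the square root. \done

Fix a model $\pi$ and a $\rho$-private protocol. Let $X\sim\pi$, let $Y$ have law $P_X$ given $X$, and let
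\[
Z(k)=X(k)+G(k)/\sqrt\tau,
\]
where the $G(k)$ are i.i.d.\ standard Gaussian vectors independent of $(X,Y)$. Put $\hat X(k)=\E[X(k)|Z^k]$ and $e(k)=X(k)-\hat X(k)$, so that $m_\tau=\E\|e\|^2$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $\tau>0$, let $\Theta$ be a matrix with $n$ columns, and let each $F(k)$ be a square-integrable function of $Y^k$. Then
\begin{multline*}
\sum_k\E|\Theta e(k)|^2\le\sum_k\E|\Theta X(k)-F(k)|^2\\+\frac{4\|\Theta\|_{\rm op}^2}{\tau}\big(\sqrt{m_\tau}+\sqrt{\brho}\big)^2 .
\end{multline*}
\end{lemma}

\emph{Proof:} \emph{Step 1: the surrogate trajectory.} For each $k$, draw $S(k)$ from $\Law(X(k)|Z^k)$ using fresh independent randomness. Given $(Z^k,S^{k-1})$, the vector $S(k)$ is independent of $(X,Y)$ and has the same law as $X(k)$. Consequently $\E\|X-S\|^2=2m_\tau$, and
\begin{equation}\label{eq:swap}
(Z^k,S^{k-1},S(k))\overset{d}{=}(Z^k,S^{k-1},X(k)).
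\end{equation}
Define
\[
\cF_k=\sigma(Z^k,S^k),\qquad\cG_k=\sigma(Z^{k-1},S^k),
\]
and $G'(k)=\sqrt\tau\,(Z(k)-S(k))$. Then $\cF_{k-1}\subset\cG_k\subset\cF_k$, and $\cF_k$ is generated by $\cG_k$ and $G'(k)$. The vector $G(k)$ is independent of $(Z^{k-1},S^{k-1},X(k))$. By \eqref{eq:swap}, $G'(k)$ is therefore standard Gaussian and independent of $\cG_k$.

\emph{Step 2: an information budget.} Set $I_k=I(Y^k;G'(k)\mid\cG_k)$, $\Psi_0=0$, and
\[
\Psi_k=\E D\big(\Law(Y^k|\cF_k)\,\|\,P_S^k\big).
\]
By causality, $P_S^k$ is $\cG_k$-measurable and $P_S^{k-1}$ is $\cF_{k-1}$-measurable. Using Lemma~\ref{lem:info}(a), data processing, and Lemma~\ref{lem:info}(a) again,
\begin{align*}
\Psi_k&=I_k+\E D\big(\Law(Y^k|\cG_k)\,\|\,P_S^k\big)\\
&\ge I_k+\E D\big(\Law(Y^{k-1}|\cG_k)\,\|\,P_S^{k-1}\big)\ge I_k+\Psi_{k-1}.
\end{align*}
Since $\Law(Y|X,Z,S)=P_X$, Lemma~\ref{lem:info}(a) also gives $\Psi_T\le\E D(P_X\|P_S)$. Lemma~\ref{lem:KL} and Minkowski's inequality now yield
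\begin{equation}\label{eq:budget}
\sum_kI_k\le\tfrac12\big(\sqrt{2m_\tau}+\sqrt{2\brho}\big)^2=\big(\sqrt{m_\tau}+\sqrt{\brho}\big)^2 .
\end{equation}

\emph{Step 3: accuracy uses up the budget.} Fix $k$, write $F=F(k)$, and set
\[
\bar F=\E[F|Z^k],\quad s=\E|F-\bar F|^2,\quad c=\E\langle\Theta e(k),F\rangle .
\]
We have $G'(k)=G(k)+\sqrt\tau(X(k)-S(k))$. Here $G(k)$ is independent of $F$, and $\E[S(k)|Z^k,Y]=\hat X(k)$. Hence
\begin{equation}\label{eq:corr}
\E\langle\Theta G'(k),F\rangle=\sqrt\tau\,c .
\end{equation}

Write $\E[F|X(k),Z^{k-1}]=\phi(X(k),Z^{k-1})$. Because $G(k)$ is independent of $(X,Y,Z^{k-1})$, this also equals $\E[F|X(k),Z^k]$. Let $F'=\phi(S(k),Z^{k-1})$, which is $\cG_k$-measurable. Given $Z^k$, the vector $F'$ is independent of $F$ and is distributed as $\E[F|X(k),Z^k]$. It thus has conditional mean $\bar F$ and conditional variance at most that of $F$. It follows that
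\begin{equation}\label{eq:var}
\E|F-F'|^2\le2s .
\end{equation}

Let $g=\E[G'(k)\mid\cG_k,Y^k]$. By Step 1 and Lemma~\ref{lem:info}(b), $\E|g|^2\le2I_k$. Step 1 also gives $\E\langle\Theta G'(k),F'\rangle=0$. So \eqref{eq:corr}, \eqref{eq:var}, and the Cauchy--Schwarz inequality imply
\[
\sqrt\tau\,c=\E\langle\Theta g,F-F'\rangle\le2\|\Theta\|_{\rm op}\sqrt{I_ks},
\]
and therefore $2c\le s+4\|\Theta\|_{\rm op}^2I_k/\tau$. Subtracting conditional means given $Z^k$, we get
\begin{align*}
\E|\Theta X(k)-F|^2&\ge\E|\Theta e(k)|^2-2c+s\\
&\ge\E|\Theta e(k)|^2-4\|\Theta\|_{\rm op}^2I_k/\tau .
\end{align*}
Sum over $k$ and apply \eqref{eq:budget}. \done

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
We may assume $\Risk_F(\pi)<\infty$, so that $F$ is square-integrable. Lemma~\ref{lem:key} with $\Theta=I$ gives $m_\tau\le\Risk_F(\pi)+\frac4\tau(\sqrt{m_\tau}+\sqrt{\brho})^2$. Apply Lemma~\ref{lem:quad} with $\theta=4/\tau$. \done

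\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:pred}:}
Let $\mathcal I_\tau=I(X;Z)$, which is finite and nondecreasing in $\tau$. Applying Lemma~\ref{lem:info}(c) conditionally on $Z^{k-1}$ gives
\begin{equation}\label{eq:duncan}
\mathcal I_\tau=\sum_kI(X(k);Z(k)\mid Z^{k-1})\ge\tau m_\tau/2 .
\end{equation}
Now take $\tau=2$, and reveal $Z(k)$ before $Y(k)$ at each time. The chain rule gives
\begin{align*}
\mathcal I_2\le I(X;Y,Z)={}&\sum_kI(X;Z(k)\mid Z^{k-1},Y^{k-1})\\
&+\sum_kI(X;Y(k)\mid Z^k,Y^{k-1}).
\end{align*}
We bound each term by Lemma~\ref{lem:info}(a). In the first sum we use $M=\cN(F(k),I/2)$, which is allowed because $F$ is a predictor. That sum is then at most $\Risk_F(\pi)$.

In the second sum we let $M$ be the protocol's kernel for $y(k)$ at input $\hat X^k$ and history $Y^{k-1}$. This is allowed because $\hat X^k$ is a function of $Z^k$. Since $\Law(Y|X,Z)=P_X$, the chain rule for $D$ shows that the resulting bounds add up to $\E D(P_X\|P_{\hat X})$. By Lemma~\ref{lem:KL}, and since $m_2\le\mathcal I_2$ by \eqref{eq:duncan},
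\[
\mathcal I_2\le\Risk_F(\pi)+\tfrac12\big(\sqrt{\mathcal I_2}+\sqrt{2\brho}\big)^2 .
\]
Lemma~\ref{lem:quad} gives $\sqrt{\mathcal I_2}\le\sqrt{2\Risk_F(\pi)}+\sqrt{2\brho}/(\sqrt2-1)$. Finally, $m_1\le2\mathcal I_1\le2\mathcal I_2$ by \eqref{eq:duncan}, and $2/(\sqrt2-1)<5$. \done

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:point}:}
Let $\mathcal B(x)$ be the claimed upper bound, and take $\tau=1$ and $\eta=1/4$ in part (b). Squaring Theorem~\ref{thm:main} or~\ref{thm:pred} with $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$ gives
\begin{equation}\label{eq:bayes}
m_\tau(\pi)\le\textstyle\int\mathcal B\,d\pi\quad\text{for every model }\pi .
\end{equation}
Only points with $\mathcal B(x)<\infty$ matter, and we may assume that there is one, say $x_0$.

Let $\mathcal H$ be the Hilbert space of filters for $\G_\tau$ that are square-integrable under input $x_0$. The output laws of $\G_\tau$ are mutually absolutely continuous. Hence $f\mapsto\Risk_f(x)\in[0,\infty]$ is well defined on $\mathcal H$. It is convex, and it is lower semicontinuous by Fatou's lemma. The sets
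\[
\mathcal K_{x,\zeta}=\{f\in\mathcal H:\Risk_f(x)\le\mathcal B(x)+\zeta\},\qquad\zeta>0,
\]
are therefore weakly closed, and $\mathcal K_{x_0,1}$ is weakly compact. It suffices to show that any finitely many of them intersect.

Fix $\zeta>0$ and a finite set $\Lambda$ on which $\mathcal B$ is finite. The vectors in $\R^\Lambda$ that dominate $(\Risk_f(x))_{x\in\Lambda}$ for some bounded filter $f$ form a convex set. Suppose that this set misses $\{t:t_x<\mathcal B(x)+\zeta\text{ for all }x\in\Lambda\}$. A separating hyperplane then gives a law $\pi$ on $\Lambda$ with $\Risk_f(\pi)\ge\int\mathcal B\,d\pi+\zeta$ for all bounded $f$. The optimal filter for $\pi$ is bounded, so this contradicts \eqref{eq:bayes}. \done

\medskip
Both lower bounds use the next lemma. Let $\psi$ be the binary entropy in nats. We use the standard inequalities
\[
\min\{t,1-t\}\le\psi(t)\le2\sqrt{t(1-t)} .
\]
For $r>0$ and $\gamma\in(0,1/3]$, a \emph{code} is a nonempty set $\cC=-\cC\subset\{-r,r\}^n$ whose distinct points are more than $2r\sqrt{\gamma n}$ apart.

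\begin{lemma}\label{lem:code}
Let $N=1$, $a\in\R$, and $\psi(\gamma)\le p/2$. Suppose that a protocol $\U$ has the following property for every $k$. Whenever two inputs differ only in one coordinate of $x(k)$, and differ there by $2r$, every test between them based on $y^k$ has average error probability at least $p$. Then there are codes $\cC_1,\dots,\cC_T$ such that, under \eqref{eq:ar} with independent $\omega(k)$ uniform on $\cC_k$, every filter for $\U$ has error at least $r^2p^2nT/4$.
\end{lemma}

\emph{Proof:} Say that two antipodal pairs of the cube conflict if they contain points within Hamming distance $\gamma n$. A Hamming ball of that radius has at most $e^{n\psi(\gamma)}$ points. Greedy coloring of the pairs therefore partitions the cube into at most $e^{n\psi(\gamma)}\le e^{np/2}$ codes.

Let the $\omega(k)$ be i.i.d.\ uniform on the cube, and let $\cC_k$ be the code containing $\omega(k)$. Write $\mathbb H$ for Shannon entropy, and let subscripts on $\omega(k)$ denote coordinates. By the hypothesis and the lower bound on $\psi$,
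\begin{multline*}
\mathbb H(\omega(k)\mid x^{k-1},y^k)\\
\ge\sum_j\mathbb H(\omega_j(k)\mid\omega_{-j}(k),x^{k-1},y^k)\ge np .
\end{multline*}
Let $\mathcal A_k=\sigma(x^{k-1},y^k,\cC_1,\dots,\cC_T)$. The codes before time $k$ are functions of $x^{k-1}$, and those after time $k$ are independent of $(x^k,y^k)$. Conditioning on $\cC_k$ removes at most $np/2$ of entropy. Hence
\[
\sum_j\mathbb H(\omega_j(k)\mid\mathcal A_k)\ge np/2 .
\]
If $t_j=\mathbb P(\omega_j(k)=r\mid\mathcal A_k)$, then the $j$th coordinate of $x(k)$ has conditional variance $4r^2t_j(1-t_j)\ge r^2\psi(t_j)^2$. Jensen's inequality gives $\E|x(k)-\E[x(k)|\mathcal A_k]|^2\ge r^2p^2n/4$.

Sum over $k$, and fix a realization of $(\cC_1,\dots,\cC_T)$ for which the conditional expectation of the sum is at least its mean. Given that realization, the $\omega(k)$ are independent and uniform on their codes, and any filter output $F(k)$ is $\mathcal A_k$-measurable. \done

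\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}:}
Choose $\alpha>1$, $a\in(0,1/2]$, and numbers
\[
\alpha\tau/4<s_0<s_1<s_2<s_3<\mu^2,\qquad\mu=1/(1+a).
\]
For $r$ an integer multiple of $b$, set
\[
p=2^{-1-\alpha/(\alpha-1)}e^{-\alpha\tau r^2/2},\qquad\gamma=e^{-2s_0r^2}.
\]
We have $\psi(\gamma)\le\gamma(1+2s_0r^2)$ and $2s_0>\alpha\tau/2$. So we can fix $r$ large enough that $\gamma\le1/3$, $\psi(\gamma)\le p/2$, and $(s_1-s_0)r^2\ge8$. These choices do not depend on $\eta$, $n$, or $T$.

\emph{Part (i).} Take two inputs as in Lemma~\ref{lem:code}. Let $P_+$ and $P_-$ be their laws for $y^k$, and let $P_0$ be the law at their midpoint. Lemma~\ref{lem:BS}(c) gives $D_\alpha(P_0\|P_\pm)\le\alpha\tau r^2/2$. By H\"older's inequality, every event $\mathcal S$ satisfies
\[
P_0(\mathcal S)\le\big(e^{\alpha\tau r^2/2}P_\pm(\mathcal S)\big)^{1-1/\alpha}.
\]
One of the two decision regions of a test has $P_0$-probability at least $1/2$. That region has probability at least $2p$ under both $P_+$ and $P_-$, so the average error is at least $p$. Lemma~\ref{lem:code} supplies the model, with $c_0=r^2p^2/4$. The $\omega(k)$ have mean zero because codes are symmetric.

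\emph{Part (ii): a packing bound.} Let $\cC$ be any code and let $z\in\R^n$. By Poisson summation, $\sum_{j\in\mathbb Z}e^{-s_0(t-2rj)^2/2}$ is largest at $t=0$, where it equals $\sum_j\gamma^{j^2}\le1+3\gamma$. Summing over the whole cube one coordinate at a time gives
\[
\sum_{c\in\cC}e^{-s_0|z-c|^2/2}\le e^{3\gamma n}.
\]
Call $c$ \emph{far} if $|z-c|^2\ge r^2\gamma n$. At most one codeword is not far, and
\begin{equation}\label{eq:far}
\sum_{c\text{ far}}e^{-s_1|z-c|^2/2}\le e^{3\gamma n-(s_1-s_0)r^2\gamma n/2}\le e^{-\gamma n}.
\end{equation}

\emph{The mechanism.} Let $\eta'=\min\{1/2,\eta/(16r^2)\}$. Let $\Phi$ be the standard normal distribution function and $\Upsilon=\Phi'\circ\Phi^{-1}$. Since $\Upsilon(t)\sim t\sqrt{2\ln(1/t)}$ as $t\downarrow0$ and $s_3<\mu^2$, there is $t_0\in(0,1/2)$ such that
\begin{equation}\label{eq:small}
t\sqrt{2s_3\ln(1/t)}\le\mu\Upsilon(t)\quad\text{for }0<t\le t_0 .
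\end{equation}
Let $\iota>0$ be the minimum of $\mu\Upsilon$ on $[t_0,1-\eta'/2]$. For $t\ge0$ define
\[
g(t)=\frac\zeta2t^2+\frac{s_2}2\big(t-1/\zeta\big)_+^2 .
\]
Bounding the two terms of $g'$ separately gives $\sup_tg'(t)e^{-g(t)}\le\sqrt\zeta+e^{-1/(2\zeta)}$. Fix $\zeta\in(0,s_3-s_2]$ so that this is at most $\iota/2$. Since $s_2>s_1$, there is a constant $C$, independent of $n$, with $(1+g'(t))e^{-g(t)}\le Ce^{-s_1t^2/2}$ for all $t\ge0$.

On input $z$, the mechanism outputs $c\in\cC$ with probability
\[
p_z(c)=(1-\eta')e^{-g(|z-c|)},
\]
and otherwise outputs $0$. Take $n$ so large that $Ce^{-\gamma n}\le\min\{\eta',\iota\}/2$. Then \eqref{eq:far} gives, for all $z$,
\begin{equation}\label{eq:flat}
\sum_{c\in\cC}p_z(c)\le1-\frac{\eta'}2,\qquad\sum_{c\in\cC}|\nabla_zp_z(c)|\le\iota .
\end{equation}
In particular, the mechanism is well defined.

\emph{Privacy.} Fix a nonempty $\mathcal S\subset\cC$ and let $f(z)=\sum_{c\in\mathcal S}p_z(c)$. Half the squared distance to a ball has a $1$-Lipschitz gradient, so $z\mapsto g(|z-c|)$ has an $s_3$-Lipschitz gradient. Thus, for all $\Delta\in\R^n$,
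\[
p_{z+\Delta}(c)\ge p_z(c)\exp\big(\langle\nabla\ln p_z(c),\Delta\rangle-s_3|\Delta|^2/2\big).
\]
Summing over $\mathcal S$ and using Jensen's inequality gives
\[
1\ge f(z+\Delta)\ge f(z)\exp\big(\langle\nabla\ln f(z),\Delta\rangle-s_3|\Delta|^2/2\big).
\]
The choice $\Delta=\nabla\ln f(z)/s_3$ yields $|\nabla f|\le f\sqrt{2s_3\ln(1/f)}$. Using \eqref{eq:small} where $f\le t_0$ and \eqref{eq:flat} where $f>t_0$, we obtain $|\nabla f|\le\mu\Upsilon(f)$ everywhere. That is, $\Phi^{-1}\circ f$ is $\mu$-Lipschitz. The same is true for the complementary event, since $\Phi^{-1}(1-f)=-\Phi^{-1}(f)$.

Hence every set $\mathcal S$ of outputs satisfies
\[
p_z(\mathcal S)\le\Phi\big(\Phi^{-1}(p_{z'}(\mathcal S))+\mu|z-z'|\big).
\]
The right side is concave in $p_{z'}(\mathcal S)$, so the inequality extends to randomized tests. It says that, at every level, testing $p_{z'}$ against $p_z$ is no easier than testing $\cN(0,1)$ against $\cN(\mu|z-z'|,1)$. By Blackwell's theorem for pairs of laws~\cite{Blackwell,DRS}, a single Markov kernel maps this Gaussian pair to $(p_{z'},p_z)$.

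The protocol applies the mechanism independently at each time $k$, with code $\cC_k$ and input $z(k)=x(k)-ax(k-1)$. For two trajectories $x,x'$, the transcript laws are then a common post-processing of two Gaussians with identity covariance, whose means are $\mu\|z-z'\|\le\|x-x'\|$ apart. For adjacent inputs, data processing bounds the R\'enyi divergence of each order $\alpha'>1$ by $\alpha'b^2/2=\alpha'\rho$. It also gives every $(\epsilon,\delta)$ guarantee of $\G_1$.

\emph{Accuracy.} Under the model, $z(k)=\omega(k)\in\cC_k$. The output $y(k)$ equals $\omega(k)$ with probability $1-\eta'$ and is always within $2r\sqrt n$ of it. The filter $F(k)=aF(k-1)+y(k)$, with $F(0)=0$, therefore has error at most $(1-a)^{-2}\,4r^2\eta'nT\le\eta nT$. \done

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:approx}:}
Take $a=0$, $r=b/2$, and $p=(1-\delta')/(1+e^{\epsilon'})$, and fix $\gamma\in(0,1/3]$ with $\psi(\gamma)\le p/2$. The errors $e_0,e_1$ of any test between adjacent inputs to $\U$ satisfy $1-e_1\le e^{\epsilon'}e_0+\delta'$ and the symmetric inequality. Their average is thus at least $p$, and Lemma~\ref{lem:code} supplies the model, with $c_0=r^2p^2/4$.

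Let $\ell=r\sqrt{\gamma n}$. At time $k$, if $x(k)$ is within $\ell$ of some $c\in\cC_k$, then that codeword is unique, and the competing protocol outputs it with probability $\cos^2(\pi|x(k)-c|/(2\ell))$. In all other cases it outputs $0$. Under the model, the output always equals $x(k)$.

The vector of square roots of the output probabilities is $\pi/(2\ell)$-Lipschitz in $x(k)$. The distance between two such vectors is the Hellinger distance. It dominates total variation, and its square is subadditive over product laws. Adjacent trajectories therefore give transcripts within total variation $\pi b/(2\ell)$, which is at most $\delta$ for large $n$. \done

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ctrl}:}
We return to the original coordinates. Put $d(k)=u(k)-Lx(k)$. The states and inputs are linear in $(w,d)$, so the realized cost is the square of a seminorm $\mathcal J(w,d)$. Completing the square with the Riccati equation gives
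\begin{multline}\label{eq:square}
\mathcal J(w,d)^2=\sum_{k=1}^Td(k)^\top\Gamma d(k)+\sum_{k=0}^{T-1}w(k)^\top Kw(k)\\+2\sum_{k=1}^{T-1}w(k)^\top K\big(Ax(k)+Bu(k)\big).
\end{multline}
In particular, $\mathcal J(0,d)^2=\sum_kd(k)^\top\Gamma d(k)$. The number $\nu$ is the squared operator norm of $\Gamma^{1/2}[\,R^{-1/2},\,-LQ^{-1/2}\,]$. So $d^\top\Gamma d\le\nu(x^\top Qx+u^\top Ru)$ at each time, and $\mathcal J(0,d)\le\sqrt\nu\,\mathcal J(w,d)$.

In the competing loop, $F(k)=\xi(k)-x(k)$ is a predictor of $\xi$ by \eqref{eq:free}. Its error is
\begin{equation}\label{eq:predJ}
\Risk_F=\E\|x\|_V^2\le J/q .
\end{equation}
Theorem~\ref{thm:pred} in case (a), and Theorem~\ref{thm:point}(b) in case (b), give a filter $\tilde F$ of $\xi+v$ with $\Risk_{\tilde F}\le5J/q+125\brho$. In case (a), $\tilde F$ is the conditional mean.

Let $\tilde x$ be the state of the Gaussian loop. By \eqref{eq:free}, its cloud knows $\tilde x(k)-\xi(k)$, and hence also $\xi(k)+v(k)$. It can therefore apply
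\[
\tilde u(k)=L\big(\tilde F(k)+\tilde x(k)-\xi(k)\big),
\]
which in case (a) is the stated law. Then $\tilde d(k)=L(\tilde F(k)-\xi(k))$, so $\mathcal J(0,\tilde d)^2\le h\|\tilde F-\xi\|_V^2$. By the triangle inequality,
\begin{align*}
\mathcal J(w,\tilde d)&\le\mathcal J(w,d)+\mathcal J(0,d)+\mathcal J(0,\tilde d)\\
&\le(1+\sqrt\nu)\,\mathcal J(w,d)+\sqrt h\,\|\tilde F-\xi\|_V .
\end{align*}
Taking $L^2$ norms and using $\sqrt{125}<12$ gives \eqref{eq:ctrl}. \done

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:excess}:}
By causality and \eqref{eq:mds}, $\E[w(k)\mid\xi^k,y^k]=0$ for $k\ge1$. The last sum in \eqref{eq:square} thus has mean zero whenever the cost is finite, and
\begin{equation}\label{eq:excess}
\Delta J=\E\sum_k\big|\Gamma^{1/2}(u(k)-Lx(k))\big|^2 .
\end{equation}
Set $X=V^{-1/2}\xi$ and $\Theta=\Gamma^{1/2}LV^{1/2}$, so that $\Theta^\top\Theta=H$. In the competing loop, define
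\[
F(k)=\Gamma^{1/2}\big(u(k)-L(x(k)-\xi(k))\big).
\]
This is a function of $y^k$, and $\Delta J=\sum_k\E|\Theta X(k)-F(k)|^2$. In the Gaussian loop, \eqref{eq:excess} gives $\Delta\tilde J_\tau=\sum_k\E|\Theta e(k)|^2$. Lemma~\ref{lem:key} now yields
\begin{equation}\label{eq:last}
\Delta\tilde J_\tau\le\Delta J+\frac{4h}\tau\big(\sqrt{m_\tau}+\sqrt{\brho}\big)^2,
\end{equation}
where $m_\tau$ refers to the law of $\xi$.

By \eqref{eq:predJ}, the competing transcript admits a filter for $\xi$ with error at most $J/q$. If $H$ is nonsingular, then $H^{-1}\Theta^\top F(k)$ estimates $X(k)$ with total error at most $\Delta J/\lambda_{\min}(H)$. Theorem~\ref{thm:main} therefore gives
\[
\sqrt{m_\tau}+\sqrt{\brho}\le\sqrt\tau\Big(\sqrt{\frac{E_*}{\tau-4}}+\frac{\sqrt{\brho}}{\sqrt\tau-2}\Big).
\]
Substituting this into \eqref{eq:last} proves the theorem. \done

\end{document}
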